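# Inverse Median Location with Variable Coordinates under the Chebyshev Norm in Arbitrary Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given $n+1$ weighted points in $\mathbb R^d$, the inverse 1-median problem with variable coordinates asks for a cheapest way to move $n$ of them so that the remaining one becomes a 1-median. We study the case where distances and movements are measured in the Chebyshev norm and $d$ is part of the input. For equal weights we show that the problem is strongly $\mathcal{NP}$-hard, but has a polynomial-time approximation scheme for arbitrary movement costs and movement bounds. As soon as any two different positive weights are permitted, the problem is APX-hard. Hence, unless $\mathcal P=\mathcal{NP}$, a fixed set of positive rational weights admits an approximation scheme if and only if it has one element. For unrestricted weights, no polynomial algorithm achieves the factor $2^{\log^{1-\delta}n}$ for any $0<\delta<1$, unless $\mathcal{NP}$ has quasi-polynomial algorithms.

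**Keywords:** Location problem, 1-median, inverse optimization, Chebyshev norm, approximation scheme, matching

## 1 Introduction

In an *inverse location problem* the site of a facility is prescribed, and the data are to be modified as cheaply as possible so that this site becomes optimal. In 2004, Burkard, Pleschiutschnig and Zhang [4] studied inverse median problems in which the weights of the customers may change. Baroughi Bonab, Burkard and Alizadeh [3] let the customers move instead. For the rectilinear and the squared Euclidean distance their problem splits into problems on a line, and they solved it in every dimension. For the Chebyshev norm they used the isometry with the rectilinear norm, which is not available beyond the plane. They showed that the planar problem is $\mathcal{NP}$-hard, that it has a pseudo-polynomial algorithm, and that $O(n^3)$ time suffices for unit weights.

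Hatzl and Karrenbauer [10] reduced the classical Chebyshev 1-median problem in $\mathbb R^d$ to fractional $b$-matching, and Hatzl [9] considered its inverse with variable weights. More recently, Tour-Savadkoohi and Fathali [13] proposed iterative methods for variable coordinates in the plane, and Sabol and Yoshida [12] gave linear programs for inverse tropical Fermat–Weber problems. We know of no earlier approximation scheme for the Chebyshev problem with variable coordinates in arbitrary dimension, and of no hardness result for its unit weight case.

In this paper $d$ is part of the input, and we determine the sets of weights for which this problem has a polynomial-time approximation scheme (PTAS). Our main result is a PTAS for equal weights (Theorem 4.2). This case is strongly $\mathcal{NP}$-hard, so the scheme cannot be made fully polynomial unless $\mathcal P=\mathcal{NP}$ (Theorem 4.4). Any two different weights make the problem APX-hard (Theorem 5.1).

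The scheme builds on two known ideas. The first is the boosting method of Traub, Vygen and Zenklusen [14] for the path version of the travelling salesman problem: either an almost feasible solution can be corrected cheaply, or dual variables reveal cuts along which a fixed share of the optimum can be guessed. Lemma 3.2 adapts this method to our problem. It copes only with a bounded number of parity defects, whereas our instances can have linearly many. We therefore use it inside the weighted matching algorithm of Edmonds [8], one blossom at a time. The second idea, that a blossom may be covered internally instead of being matched, goes back to Cornuéjols, Hartvigsen and Pulleyblank [7]. A related weighted problem with pairs and triples was solved by Anshelevich and Karagiozova [2]. In our setting the internal covers can only be approximated, and we show that the errors do not accumulate over nested blossoms.

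Section 2 turns the location problem into a problem of assigning coordinate directions. Section 3 develops the approximation scheme for a relaxation of that problem. Section 4 treats equal weights, and Section 5 treats unequal weights.

## 2 The inverse 1-median problem under the Chebyshev norm

Let $\|\cdot\|$ denote the Chebyshev norm. We are given distinct points $P_0,\dots,P_n\in\mathbb R^d$ with positive weights $w_i$, and for $i\ge1$ a cost $c_i\ge0$ and a bound $u_i\in[0,\infty]$. All finite data are rational. The model of [3, Section 5], written in $\mathbb R^d$, is

$$
\begin{aligned}
(\mathrm P)\quad\text{minimize}\quad&\sum_{i=1}^n c_i\|P_i^*-P_i\|\\
\text{subject to}\quad&\sum_{i=1}^n w_i\|P_i^*-P_0\|\le\sum_{i=1}^n w_i\|P_i^*-P\|+w_0\|P_0-P\|\quad\text{for all }P\in\mathbb R^d,\\
&\|P_i^*-P_i\|\le u_i\quad\text{for }i=1,\dots,n.
\end{aligned}
$$

We assume $P_0=0$ and put $P_0^*=0$ and $c_0=u_0=0$. The problem is *unbounded* if $u_i=\infty$ for all $i\geq1$.

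The elements of $\Lambda=\{\pm e_1,\dots,\pm e_d\}$ are called *directions*. An *assignment* of a finite set $V$ of *items* is a family $x=(x_i)_{i\in V}$ of probability vectors $x_i=(x_{ia})_{a\in\Lambda}$. Item $i$ *uses* the directions in the support of $x_i$. We write $x|U$ for the restriction to $U\subseteq V$, and

$$\sigma(x_i)=\sum_{a\in\Lambda}x_{ia}\,a,\qquad \sigma(x)=\sum_{i\in V}\sigma(x_i).$$

An assignment of weighted items is *balanced* if $\sum_i w_i\sigma(x_i)=0$.

The subdifferential of the norm at $P$ is the convex hull of $\Lambda(P)=\{a\in\Lambda: a\cdot P=\|P\|\}$. A convex function is minimal exactly where $0$ is a subgradient. This gives the usual criterion.

**Lemma 2.1** *(Optimality criterion) The origin is a 1-median of $P_0^*,\dots,P_n^*$ if and only if there is a balanced assignment of $\{0,\dots,n\}$ in which each item $i$ uses only directions of $\Lambda(P_i^*)$.*

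Put $\rho_i(a)=\frac12(\|P_i\|-a\cdot P_i)\geq 0$, so that $\rho_i(a)+\rho_i(-a)=\|P_i\|$. Call a nonempty set $A\subseteq\Lambda$ *consistent* if it contains no two opposite directions. Define $\rho_i(A)=\max_{a\in A}\rho_i(a)$ if $A$ is consistent, and $\rho_i(A)=\|P_i\|$ otherwise.

**Lemma 2.2** *The least distance from $P_i$ to a point $P$ with $A\subseteq\Lambda(P)$ is $\rho_i(A)$.*

*Proof.* If $A$ is not consistent, only $P=0$ qualifies. Let $A$ be consistent. If $a\in\Lambda(P)$ and $r=\|P-P_i\|$, then $\|P_i\|-r\le\|P\|=a\cdot P\le a\cdot P_i+r$. Hence $r\ge\rho_i(a)$.

Conversely, let $r=\rho_i(A)$ and $s=\|P_i\|-r\ge0$. Define $P$ by setting $a\cdot P=s$ for $a\in A$ and truncating the other coordinates of $P_i$ to $[-s,s]$. Then $A\subseteq\Lambda(P)$. Since $\|P_i\|=s+r$ and $a\cdot P_i\ge s-r$ for $a\in A$, no coordinate changes by more than $r$. ∎

We replace the bounds by a penalty $B=1+2\sum_i c_i\|P_i\|$. For $0\le r\le\|P_i\|$ let $\varphi_i(r)=c_ir$ if $r\le u_i$, and $\varphi_i(r)=B$ otherwise. This function is nondecreasing. Put

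$$F(x_i)=\varphi_i\big(\rho_i(\operatorname{supp}x_i)\big),\qquad F(x)=\sum_iF(x_i).$$

The two lemmas give the following reformulation.

**Proposition 2.3** *A feasible solution of (P) yields a balanced assignment $x$ with $F(x)<B/2$ and with $F(x)$ at most the cost of that solution. A balanced assignment with $F(x)<B$ yields a feasible solution of cost $F(x)$. Both conversions take polynomial time.*

In particular, minimizing $F$ within a factor of at most 2 also decides whether (P) is feasible. We next recall a standard fact on fractional matchings.

**Lemma 2.4** *If the numbers $b_i$ and the vector $t$ are integral, then every vertex of the polytope*

$$\Big\{z\ge0:\ \sum_a z_{ia}=b_i\ \text{ for all } i,\quad\sum_{i,a}z_{ia}\,a=t\Big\}$$

*is half-integral.*

*Proof.* Each column of the system has exactly two nonzero entries, each equal to $\pm1$. View it as an edge between two rows. The positive variables of a vertex have independent columns, so each component of their graph contains at most one cycle. Removing leaves successively determines integral values. What remains are disjoint cycles with integral right-hand sides, and a nonsingular cycle matrix has determinant $\pm2$. ∎

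Thus an assignment with integral $\sigma(x)$ can be made half-integral in polynomial time without changing $\sigma(x)$ or enlarging any support. It suffices to pass to a vertex of the corresponding face.

In a half-integral assignment we call an item *whole* if it uses one direction, *folded* if it uses two opposite directions, and *split* otherwise. Let $\Gamma(x)$ be the multigraph on $\{1,\dots,d\}$ in which every split item joins the two coordinates it uses. Node $j$ has odd degree exactly when $\sigma(x)_j$ is not an integer.

A split item using $a$ and $b$ can be made whole at $a$ or at $b$, which changes $\sigma(x)$ by $\pm\frac12(a-b)$. Along a path of $\Gamma(x)$ these signs can be chosen one after another so that the changes cancel at every inner node. Hence we get:

**Observation 2.5** *The items on a path of $\Gamma(x)$ from $j$ to $j'$, or on a cycle through $j=j'$, can be made whole without enlarging supports so that $\sigma(x)$ changes by a vector $\Delta$ of the form $\pm\frac12e_j\pm\frac12e_{j'}$. The opposite choices change it by $-\Delta$.*

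## 3 An approximation scheme for a relaxed problem

In this section each item $i\in V$ has arbitrary nonnegative rational *prices* $\gamma_i(a)$, $a\in\Lambda$. The cost of an assignment is

$$\gamma(x)=\sum_{i}\gamma(x_i),\qquad \gamma(x_i)=\max\{\gamma_i(a):x_{ia}>0\}.$$

For a *target* $t\in\frac12\mathbb Z^d$ we consider the problem

$$(\mathrm R)\qquad \operatorname{opt}(V,t)=\min\{\gamma(x):\ x\text{ is a half-integral assignment of }V,\ \sigma(x)=t\}.$$

We assume that the prices are integers and that every item has a direction of price zero. This is achieved by scaling and by subtracting $\min_a\gamma_i(a)$ from the prices of $i$. An approximation factor for the new prices is also valid for the old ones.

The *defect* of $t$ is the number of its nonintegral entries. We call $\beta$ *attainable for defect $k$* if there is a polynomial algorithm with the following property. Whenever $t$ has defect at most $k$ and $\operatorname{opt}(V,t)<\infty$, it returns an assignment $x$ with

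$$\sigma(x)=t,\qquad\gamma(x)\le\beta\operatorname{opt}(V,t).$$

The output need not be half-integral. If $\operatorname{opt}(V,t)=\infty$, the algorithm returns some assignment with sum $t$ or reports failure. We call $\beta$ *attainable* if it is attainable for every fixed defect.

For prices $\ell_i(a)\geq0$ consider the linear program

$$(\mathrm{LP}_\ell)\qquad L=\min\Big\{\sum_{i,a}\ell_i(a)x_{ia}:\ x\text{ is an assignment of }V,\ \sigma(x)=t\Big\}.$$

By Lemma 2.4, applied to $2x$, all positive entries of an optimal vertex $\hat x$ are at least $1/4$. Therefore

$$\sum_i\max\{\ell_i(a):\hat x_{ia}>0\}\le4L.\tag{1}$$

For $\ell=\gamma$ we have $L\le\operatorname{opt}(V,t)$, and we obtain a starting point.

**Lemma 3.1** *The factor 4 is attainable.*

We now show how any attainable factor above 1 can be improved.

### 3.1 Correcting an almost feasible assignment

**Lemma 3.2** *Let $\beta>1$ be attainable, and fix $k\ge1$ and $\delta>0$. Suppose that $t$ has defect at most $k$, that $\operatorname{opt}=\operatorname{opt}(V,t)$ is finite, and that an assignment $x^0$ of $V$ with $\|t-\sigma(x^0)\|_1\le k$ is given. Then one can find in polynomial time an assignment $x$ with $\sigma(x)=t$ and*

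$$\gamma(x)\le\max\Big\{\gamma(x^0)+\delta\operatorname{opt},\ \Big(\beta-\frac{(\beta-1)\delta}{8}\Big)\operatorname{opt}\Big\}.$$

*Proof.* We compute two candidates and return the cheaper one. Put $\ell_i(a)=\max\{0,\gamma_i(a)-\gamma(x_i^0)\}$. The first candidate is an optimal vertex of $(\mathrm{LP}_\ell)$. By (1) it costs at most $\gamma(x^0)+4L$. In analysing the second candidate we may therefore assume $L>\delta\operatorname{opt}/4$.

*The second candidate.* An optimal dual solution consists of a vector $\pi\in\mathbb Q^d$ and numbers $\eta_i$ with

$$\pi\cdot a-\eta_i\le\ell_i(a)\ \text{ for all }i,a,\qquad\pi\cdot t-\sum_i\eta_i=L.\tag{2}$$

Let $K=\lceil8k/\delta\rceil$. For $\theta>0$ let $V^\theta=\{i:|\eta_i|\le\theta\}$, and let $t^\theta$ arise from $t$ by setting to zero the entries $j$ with $|\pi_j|>\theta$.

We build an acyclic digraph. Its nodes are $(\emptyset,0)$, $(V,t)$ and all pairs

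$$(V^\theta\cup Z,\ t^\theta+\xi)\quad\text{with}\quad\theta>0,\quad Z\subseteq V,\ |Z|\le4K,\quad\xi\in\tfrac12\mathbb Z^d,\ \|\xi\|_1\le4K .$$

Their number is polynomial. For two nodes $(U,\tau)$ and $(U',\tau')$ with $U\subsetneq U'$, try every set $Z\subseteq U'\setminus U$ with $|Z|\le4K$ and every half-integral assignment $z$ of $Z$. Complete $z$ by running the $\beta$-approximation on the items $U'\setminus(U\cup Z)$ with target $\tau'-\tau-\sigma(z)$. This target has defect at most $k+24K$. The cheapest result, if there is one, labels the arc between the two nodes, and its cost is the length of the arc.

The labels on a path from $(\emptyset,0)$ to $(V,t)$ form an assignment of $V$ with sum $t$. A shortest such path gives the second candidate.

*Thresholds crossed by few items.* Let $x^*$ be an optimal half-integral assignment. Define $s_\theta(r)=\operatorname{sign}r$ if $|r|>\theta$, and $s_\theta(r)=0$ otherwise. Put

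$$D_{ia}(\theta)=s_\theta(\pi\cdot a)-s_\theta(\eta_i).$$

The function $s_\theta$ is odd and nondecreasing, and $\int_0^\infty s_\theta(r)\,d\theta=r$. Hence $D_{ia}$ does not change sign, and its integral is $\pi\cdot a-\eta_i$. For every assignment $x$,

$$\sum_{i,a}x_{ia}D_{ia}(\theta)=\sum_js_\theta(\pi_j)\,\sigma(x)_j-\sum_is_\theta(\eta_i).\tag{3}$$

Let

$$N(\theta)=\sum_{i,a}x^*_{ia}D_{ia}(\theta),\qquad N^+(\theta)=\sum_{i,a}x^*_{ia}\max\{0,D_{ia}(\theta)\}.$$

These functions have three properties.

1. By (2) and (3), $\int_0^\infty N=L$.
2. If $x^0_{ia}>0$, then $\ell_i(a)=0$, and so $D_{ia}\le0$. Comparing (3) for $x^*$ and $x^0$ gives $N(\theta)\le\|t-\sigma(x^0)\|_1\le k$.
3. By (2), item $i$ contributes at most $\sum_ax^*_{ia}\ell_i(a)\le\gamma(x_i^*)$ to $\int_0^\infty N^+$. In particular, the set where $N^+>K$ has measure at most $\operatorname{opt}/K$.

Let $\Theta=\{\theta:N(\theta)>0,\ N^+(\theta)\le K\}$. Let $Q_\theta$ be the set of items $i$ that use in $x^*$ a direction $a$ with $D_{ia}(\theta)\ne0$, and let $Q=\bigcup_{\theta\in\Theta}Q_\theta$. The three properties give

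$$\gamma(x^*|Q)\ge\int_\Theta N^+\ge\int_\Theta N\ge L-\frac kK\operatorname{opt}\ge\frac\delta8\operatorname{opt}.\tag{4}$$

For $\theta\in\Theta$ we have $\sum_{i,a} x^*_{ia}|D_{ia}(\theta)|=2N^+(\theta)-N(\theta)\le2K$. Each item of $Q_\theta$ contributes at least $1/2$ to this sum, so $|Q_\theta|\le4K$.

*A short path.* Call $\eta_i$ and the numbers $\pi\cdot a$ with $x^*_{ia}>0$ the *heights* of item $i$. Put $U_\theta=V^\theta\cup Q_\theta$. An item lies outside $U_\theta$ exactly when its heights are all above $\theta$ or all below $-\theta$. Hence $U_\theta$ grows with $\theta$. An item lies in $U_\theta\setminus Q_\theta$ exactly when all its heights are in $[-\theta,\theta]$.

It follows that $\sigma(x^*|U_\theta)$ agrees with $t$ in the entries with $|\pi_j|\le\theta$, and with $\sigma(x^*|Q_\theta)$ in the other entries. So $(U_\theta,\sigma(x^*|U_\theta))$ is a node for every $\theta\in\Theta$.

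Choose $\theta_1<\dots<\theta_m$ in $\Theta$ with $Q=\bigcup_sQ_{\theta_s}$. Follow the corresponding nodes from $(\emptyset,0)$ to $(V,t)$, omitting repetitions. An item of $Q$ that first appears in $U_{\theta_s}$ belongs to $Q_{\theta_s}$. Indeed, it lies in no earlier set $Q_{\theta_{s'}}$, and if all its heights were in $[-\theta_s,\theta_s]$ it would lie in no later one either.

Thus each arc of the path adds at most $4K$ items of $Q$, and their assignment in $x^*$ is among those tried. The other items added by the arc form an instance for which the restriction of $x^*$ is feasible. The path therefore has length at most

$$\gamma(x^*|Q)+\beta\,\gamma(x^*|V\setminus Q)=\beta\operatorname{opt}-(\beta-1)\,\gamma(x^*|Q).$$

Now (4) completes the proof. ∎

### 3.2 Integral targets

Let $\beta=1+\lambda$ be attainable, where $0<\lambda\le3$, and put $\alpha=\beta-\lambda^2/16$. We show that $\alpha$ is attainable for defect 0.

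We may assume $t=0$. Indeed, if $\|t\|_1>|V|$ there is no solution. Otherwise, for each $j$ add $|t_j|$ items for which $-\operatorname{sign}(t_j)e_j$ is free and every other direction has a price above $4\sum_{i\in V}\max_a\gamma_i(a)$. If the original instance is feasible, a 4-approximation uses none of these expensive directions.

Write $\operatorname{opt}(S)=\operatorname{opt}(S,0)$ for $S\subseteq V$. This value is finite because all items can be folded. A *cover* of $S$ is an assignment of $S$ with sum zero. Give the complete graph on $V$ the edge costs

$$g(uv)=\min_{a\in\Lambda}\big(\gamma_u(a)+\gamma_v(-a)\big).$$

A perfect matching of $S$ then defines a cover of $S$ of the same cost.

The algorithm maintains a laminar family $\mathcal L$ of subsets of $V$ that contains all singletons. For each $T\in\mathcal L$ it stores a number $y_T$ and a cover of $T$, whose cost is denoted by $h(T)$. Put

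$$Y(S)=\sum_{T\in\mathcal L,\ T\subseteq S}y_T .$$

The maximal members of $\mathcal L$ are called *blocks*. The *children* of a member are the maximal members properly contained in it. The invariants are as follows.

- **(I1)** We have $y_T\ge0$ if $|T|>1$. For each edge $uv$, the sum of $y_T$ over the members containing exactly one of $u,v$ is at most $g(uv)$. The edge is *tight* if equality holds.
- **(I2)** The children of each nonsingleton member are joined into an odd cycle by tight edges.
- **(I3)** For all $T\in\mathcal L$, both $h(T)$ and $Y(T)$ are at most $\alpha\operatorname{opt}(T)$.

**Lemma 3.3** *Assume (I2). If $T\subseteq S$ are members of $\mathcal L$, then $S\setminus T$ has a perfect matching of cost*

$$Y(S)-Y(T)-\sum_{T'\in\mathcal L,\ T\subsetneq T'\subseteq S}y_{T'}.\tag{5}$$

*If a tight edge joins $S_1$ and $S_2$, which are two blocks or two children of the same member, then $S_1\cup S_2$ has a perfect matching of cost $Y(S_1)+Y(S_2)$.*

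*Proof.* Let $uv$ be the tight edge in the second statement. That statement follows from the first one for the pairs $\{u\}\subseteq S_1$ and $\{v\}\subseteq S_2$, because the subtracted terms add up to $g(uv)$.

We prove the first statement by induction on $|S|$. It is trivial for $T=S$. Otherwise apply the induction hypothesis to the child of $S$ that contains $T$. Pair the other children along the odd cycle and apply the second statement to each pair. The costs add up to (5). ∎

**Lemma 3.4** *Assume (I1) and (I3), and let $S$ be a union of blocks. Then $Y(S)\le\alpha\operatorname{opt}(S)$. Moreover, at least one of the following holds:*

*(a) $Y(S)\le\operatorname{opt}(S)$;*

*(b) some member $T\subseteq S$ satisfies $h(T)+Y(S)-Y(T)\le\alpha\operatorname{opt}(S)$.*

*Proof.* Let $x^*$ be an optimal half-integral cover of $S$. Each item has two halves, and for each direction $a$ equally many halves lie at $a$ and at $-a$. Pairing the halves at $a$ with those at $-a$ gives a 2-regular multigraph $H$ on $S$, possibly with loops.

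Call a member contained in $S$ *isolated* if no edge of $H$ leaves it. Let $T_1,\dots,T_m$ be the maximal isolated members, and let $S'=S\setminus\bigcup_jT_j$. The induced multigraph $H'=H[S']$ is 2-regular. It has no loops, since an item with a loop is an isolated singleton.

Let $\deg(T)$ be the number of edges of $H'$ leaving $T$. By the definition of $g$ and by (I1),

$$\gamma(x^*|S')\ge\frac12\sum_{e\in E(H')}g(e)\ge\frac12\sum_{T\in\mathcal L,\ T\subseteq S}y_T\deg(T).$$

If $T$ lies in some $T_j$, then $\deg(T)=0$. Any other member $T\subseteq S$ is not isolated, and each $T_j$ is contained in it or disjoint from it. So all edges of $H$ that leave $T$ belong to $H'$. Their number is positive and even, and it equals 2 if $T$ is a singleton. Since only singletons can have $y_T<0$, we get

$$\gamma(x^*|S')\ge Y(S)-\sum_jY(T_j).$$

If $m=0$, this is (a). In general each $x^*|T_j$ is a half-integral cover of $T_j$, and $\alpha\gamma(x^*|S')\ge\gamma(x^*|S')$. Therefore

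$$\alpha\operatorname{opt}(S)\ge Y(S)+\sum_{j=1}^m\big(\alpha\operatorname{opt}(T_j)-Y(T_j)\big).$$

By (I3) every term of the sum is nonnegative, and it is at least $h(T_j)-Y(T_j)$. This proves $Y(S)\le\alpha\operatorname{opt}(S)$, and it proves (b) if $m\ge1$. ∎

The next lemma is the reason why errors do not accumulate.

**Lemma 3.5** *Assume (I1)–(I3). Let $S$ be the union of blocks that are joined into an odd cycle by tight edges. Then a cover of $S$ of cost at most $\alpha\operatorname{opt}(S)$ can be found in polynomial time. Adding $S$ to $\mathcal L$ with this cover and with $y_S=0$ preserves the invariants.*

*Proof.* We apply Lemma 3.4 to the present family and Lemma 3.3 to the enlarged one.

For each member $T\subsetneq S$, combine the stored cover of $T$ with the matching of $S\setminus T$. By (5) and (I1), this costs at most $h(T)+Y(S)-Y(T)$. In case (b), one of these covers is good enough.

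For one further candidate, take an edge $uv$ of the cycle. It is tight and joins different blocks, so

$$\sum_{T\ni u}y_T+\sum_{T\ni v}y_T=g(uv)\ge0.$$

Say the second sum is nonnegative. By (5), $S\setminus\{v\}$ has a perfect matching of cost at most $Y(S)$. Give $v$ a direction of price zero. The resulting assignment $x^0$ has $\gamma(x^0)\le Y(S)$ and $\|\sigma(x^0)\|_1=1$. Apply Lemma 3.2 with $k=1$ and $\delta=\lambda/2$. In case (a) we obtain a cover of cost at most

$$\max\{1+\lambda/2,\ \beta-\lambda^2/16\}\operatorname{opt}(S)=\alpha\operatorname{opt}(S).$$

We store the cheapest candidate. The bound on $Y(S)$ required in (I3) is part of Lemma 3.4. ∎

We now run Edmonds' algorithm in the form given in [6, Section 5.3], with one additional way to end a phase. Each block is *exposed*, *matched* to another block by a tight edge, or *closed*. A closed block $S$ satisfies $h(S)\le Y(S)$.

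---

**Algorithm 1** Finds a cover of $V$ of cost at most $\alpha\operatorname{opt}(V)$.

Start with the singletons, all exposed, with $y=0$. For each singleton store a cheapest folded assignment.

While an exposed block exists, start a phase with this block as the root of an alternating tree. Blocks at even depth are *outer*, and blocks at odd depth are *inner*. Repeat the first applicable step:

1. If an outer block $S$ has $Y(S)\ge h(S)$, switch the matching along the tree path to $S$, close $S$, and end the phase.
2. If a tight edge joins an outer block to an exposed or closed block outside the tree, augment along the tree path and this edge. That block becomes matched, and the phase ends.
3. If a tight edge joins an outer block to a matched block outside the tree, add that block and its partner to the tree.
4. If a tight edge joins two outer blocks, shrink the resulting odd cycle to a new outer block, using Lemma 3.5.
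5. If an inner nonsingleton block $S$ has $y_S=0$, delete it from $\mathcal L$. In the tree, replace it by the even path of its cycle between the children met by its two tree edges. Match the edges of this path alternately, and match the remaining children in pairs along the cycle.
6. Otherwise raise $y$ on the outer blocks and lower it on the inner blocks, at the same rate, until one of Steps 1–5 applies.

Return the stored covers of the closed blocks together with the matchings of Lemma 3.3 for the matched pairs.

---

As in the ordinary algorithm, (I1) and (I2) are preserved. Invariant (I3) holds initially and is preserved in Step 4 by Lemma 3.5. In Step 6, the value $Y(T)$ of a member increases only if $T$ is an outer block, and then not beyond $h(T)$. The returned cover costs at most $Y(V)$, and $Y(V)\le\alpha\operatorname{opt}(V)$ by Lemma 3.4.

Each phase reduces the number of exposed blocks. Within a phase, an item in an outer block stays in an outer block. So Step 3 occurs at most $|V|$ times, and no set created in Step 4 is deleted in the same phase. Since $|\mathcal L|<2|V|$, a phase has $O(|V|)$ steps.

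It remains to bound the size of the numbers. Suppose $y$ is half-integral. Since $g$ is integral, the sums $\sum_{T\ni v}y_T$ at the two ends of a tight edge are congruent modulo 1. All items in the tree are connected by tight edges, so an edge between two outer blocks has integral slack. As $h$ is integral too, Step 6 keeps $y$ half-integral. Moreover, Step 6 raises $Y(V)$ by the amount of the change, so these amounts total at most $\alpha\operatorname{opt}(V)$. Thus the algorithm is polynomial, and we get:

**Proposition 3.6** *If $\beta=1+\lambda$ is attainable and $0<\lambda\le3$, then $\beta-\lambda^2/16$ is attainable for defect 0.*

### 3.3 Targets of bounded defect

Keep $\beta$, $\lambda$ and $\alpha$ as above. Let $t$ have defect at most $k$, and let $x^*$ be an optimal solution of (R). As long as $\Gamma(x^*)$ has nodes of odd degree, two of them are joined by a path, and we apply Observation 2.5 to this path. This shows that

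$$\operatorname{opt}(V,t')\le\operatorname{opt}(V,t)$$

for one of the at most $2^k$ integral vectors $t'$ obtained by rounding the entries of $t$.

We apply Proposition 3.6 to all these vectors and keep the cheapest result $x^0$. Then $\gamma(x^0)\le\alpha\operatorname{opt}(V,t)$ and $\|t-\sigma(x^0)\|_1\le k$. Lemma 3.2 with $\delta=\lambda^2/32$ now gives the factor

$$\max\{\beta-\lambda^2/32,\ \beta-\lambda^3/256\}=\beta-\lambda^3/256 .$$

Since $k$ was arbitrary, this factor is attainable.

The sequence defined by $\lambda_0=3$ and $\lambda_{s+1}=\lambda_s-\lambda_s^3/256$ is positive and decreases to zero. By Lemma 3.1 and induction, every factor $1+\lambda_s$ is attainable. The number of rounds needed to reach $1+\varepsilon$ depends only on $\varepsilon$. For integral targets, Lemma 2.4 makes the output half-integral. We conclude:

**Theorem 3.7** *For every fixed $\varepsilon>0$ there is a polynomial algorithm that, given an instance of (R) with integral target, finds a half-integral solution of cost at most $(1+\varepsilon)\operatorname{opt}(V,t)$ or determines that no solution exists.*

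## 4 The inverse 1-median problem with equal weights

In this section $w_0=\dots=w_n$. An assignment of $V=\{0,\dots,n\}$ is then balanced exactly when $\sigma(x)=0$.

### 4.1 The approximation scheme

Use the prices $\gamma_i(a)=\varphi_i(\rho_i(a))$. Then $\gamma(x_i)\le F(x_i)$, with equality if the support of $x_i$ is consistent. So (R) underestimates only folded items. These must in fact be moved to the origin, which their bounds may forbid. To deal with them we use one geometric fact. Since $\rho_i(a)+\rho_i(-a)$ does not depend on $a$,

$$\min\{\gamma_i(b),\gamma_i(-b)\}\le\max\{\gamma_i(a),\gamma_i(-a)\}\quad\text{for all }a,b\in\Lambda.\tag{6}$$

**Lemma 4.1** *A half-integral assignment with sum zero can be transformed in polynomial time, without increasing $\gamma$, into one with sum zero in which either no item is folded, or one item is folded and all others are whole.*

*Proof.* Suppose two items are folded, the first at $\pm a$. By (6), the second can be made whole at $a$ or at $-a$ without extra cost. Make the first whole at the opposite direction.

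Suppose one item is folded and some item is split. All degrees of $\Gamma(x)$ are even, so there is a cycle, say through node $j$. Observation 2.5 makes its items whole and changes the sum by $\Delta\in\{0,e_j,-e_j\}$. If $\Delta\ne0$, use (6) to make the folded item whole at $e_j$ or $-e_j$, and choose the sign of $\Delta$ so that the sum stays zero.

Each of these operations increases the number of whole items. ∎

Fix $0<\varepsilon\le1/2$. Let $F^*$ be the minimum of $F$ over all balanced assignments. By Lemma 2.4 it is attained by a half-integral assignment $x^*$. Theorem 3.7 and Lemma 4.1 give a balanced half-integral $x$ with $\gamma(x)\le(1+\varepsilon)F^*$. If no item is folded, then $F(x)=\gamma(x)$ and we are done.

Otherwise one item $i$ is folded at $\pm a$, and each item $v\ne i$ is whole at a direction $m_v$. By (6) we can choose a vector $\chi\in\{0,\pm1\}^d$, whose only zero entry is in the coordinate of $a$, such that

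$$\gamma_i(b)\le\gamma(x_i)\quad\text{for all }b\in\Lambda\text{ with }\chi\cdot b\ge0.\tag{7}$$

We generate two families of balanced assignments and return a member with least value of $F$.

*First family.* For each $v\ne i$ and each direction $b\ne\pm m_v$, modify $x$ as follows. Split $v$ equally between $m_v$ and $b$, and split $i$ equally between $m_v$ and $-b$. The sum is unchanged and no item is folded.

*Second family.* Try every set $Q\ni i$ with $|Q|\le5/\varepsilon+3$ and every half-integral assignment $z$ of $Q$ for which $\tau=-(a\cdot\sigma(z))\,a$ is integral. Treat the items in three groups.

1. The folded items of $z$ keep their assignment.
2. The items $v\notin Q$ with $m_v=\pm a$ receive a half-integral assignment that uses only $\pm a$, has sum $\tau$, and minimizes $F$. Each item contributes $a$, $0$ or $-a$, so dynamic programming over the partial sums finds it.
3. Every other item $v$ receives a consistent list of directions. The list is $\operatorname{supp}z_v$ if $v\in Q$, and $\{b:\chi\cdot b=\chi\cdot m_v\}$ otherwise. Directions outside the lists get a price above $2\sum_{v}\max_b\gamma_v(b)$. Apply Theorem 3.7 to this group with target $-\tau$.

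Discard the trial if a subproblem has no solution or a direction outside the lists is used.

For the analysis, say that an item $v\ne i$ *descends* if it uses in $x^*$ a direction $b$ with $\chi\cdot b<\chi\cdot m_v$.

*Case 1: some descending item $v$ has $F(x_v^*)\le\varepsilon F^*$.* For the corresponding direction $b$ we have $\chi\cdot m_v\ge0\ge\chi\cdot b$ and $b\ne m_v$. If $b=-m_v$, then $\chi\cdot m_v=1$, so $m_v\ne\pm a$. In that event replace $b$ by whichever of $\pm a$ is cheaper for $v$. By (6), its price is at most $\max\{\gamma_v(m_v),\gamma_v(-m_v)\}$.

In either event $b\ne\pm m_v$, $\chi\cdot b\le0$, and $\gamma_v(b)\le\gamma(x_v)+F(x_v^*)$. By (7), item $i$ can use $m_v$ and $-b$ without increasing $\gamma(x_i)$. So the first family contains an assignment whose value of $F$ is at most $\gamma(x)+\varepsilon F^*\le(1+2\varepsilon)F^*$.

*Case 2: there is no such item.* Then at most $1/\varepsilon$ items descend. Let $Q$ consist of $i$ and all items $v\neq i$ that use in $x^*$ a direction $b$ with $\chi\cdot b\ne\chi\cdot m_v$. The numbers $\chi\cdot(\sigma(x_v^*)-\sigma(x_v))$ add up to zero and vanish outside $Q$. They are at least $-2$ for descending items, at least $-1$ for $i$, and at least $1/2$ for the other items of $Q$. Hence

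$$|Q|\le1+1/\varepsilon+2(2/\varepsilon+1)=5/\varepsilon+3 .$$

Consider this set $Q$ with $z=x^*|Q$. In $x^*$, the items of the second group use only $\pm a$, and no other item outside $Q$ uses these directions. So $x^*$ has sum $\tau$ on the second group, and $\tau$ is integral. On the third group $x^*$ then has sum $-\tau$ and respects the lists. Since the lists are consistent, $F$ and $\gamma$ agree on assignments that respect them. The trial therefore yields a value of at most $(1+\varepsilon)F^*$.

Replacing $\varepsilon$ by $\varepsilon/2$ and applying Proposition 2.3, we obtain our main result.

**Theorem 4.2** *The inverse 1-median problem with variable coordinates under the Chebyshev norm with equal weights has a PTAS, for arbitrary costs $c_i$ and bounds $u_i$ and with $d$ part of the input. That is, for every fixed $\varepsilon>0$ a deterministic polynomial algorithm decides whether (P) is feasible and, if so, returns a feasible solution of cost at most $1+\varepsilon$ times the optimum.*

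Only the cost is approximate. The bounds are respected, and $P_0$ is an exact 1-median of the new points.

### 4.2 Strong $\mathcal{NP}$-hardness

A *list instance* consists of items with positive weights $w_i$, consistent lists $A_i\subseteq\Lambda$, and nonnegative integer prices $\kappa_i(a)$ for $a\in A_i$. An assignment is *admissible* if it is balanced and respects the lists. Its cost is $\sum_i\max\{\kappa_i(a):x_{ia}>0\}$, which is less than $R=1+\sum_i\max_{a\in A_i}\kappa_i(a)$.

We translate a list instance into an unbounded instance of (P) with unit costs. Introduce a new coordinate vector $f_i$ for each item, and one more, $f_0$. Put

$$P_i=2Rf_i+\sum_{a\in A_i}\big(2R-2\kappa_i(a)\big)\,a .$$

Add the points $P_0=0$ and $P'=2Rf_0$, both with the weight of the first item. Then $\rho_i(a)=\kappa_i(a)$ on $A_i$, $\rho_i(f_i)=0$, and $\rho_i(a)\ge R$ for all other directions.

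Consider a balanced assignment with $F<R$. The point $P'$ uses only $f_0$, and only $P_0$ can use $-f_0$. Hence $P_0$ uses nothing else. It follows that no point uses $-f_i$, so item $i$ does not use $f_i$. Thus the assignment restricts to an admissible one. Conversely, every admissible assignment extends in this way at the same cost. By Proposition 2.3 we get:

**Lemma 4.3** *Every admissible assignment yields a solution of the constructed instance of (P) of the same cost. Every solution of cost less than $R$ yields an admissible assignment of no greater cost.*

If an admissible assignment exists, one can be found by linear programming, and it costs less than $R$. The translation therefore preserves approximation factors.

Now consider a formula in conjunctive normal form with $\nu$ variables and $m$ clauses. Repeating a clause if necessary, we assume that $\nu+m$ is even. Build a multigraph with red and black edges as follows.

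- Take vertices $z_0,\dots,z_\nu$ and a red edge $z_\nu z_0$.
- For each of the two literals of the $s$-th variable, join $z_{s-1}$ to $z_s$ by a red path with $2m+1$ inner vertices.
- Join every two vertices introduced so far by a black edge.
- For each clause add a vertex, and join it by black edges to all inner vertices of the paths of its literals.

The number $M$ of vertices is odd. The red odd cycles are exactly the cycles that consist of $z_\nu z_0$ and one path for each variable.

The vertices are the items of a list instance with unit weights. Each edge gets its own coordinate. The positive direction goes into the list of one end, and the negative direction into the list of the other end. The two prices are $1,1$ for a red edge and $0,2$ for a black edge.

Admissible assignments are then fractional perfect matchings, and each of them satisfies $\sum_{i,a}x_{ia}\kappa_i(a)=M$. So the cost is at least $M$, with equality exactly when every vertex uses directions of a single price.

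Suppose the formula has a satisfying truth assignment. Give the value $1/2$ to the edges of the red odd cycle through the paths of the false literals. Match the clause vertices to distinct inner vertices on paths of true literals. An even number of vertices remains, and we match them by black edges. The cost is $M$.

Conversely, suppose the cost $M$ is attained. By Lemma 2.4 it is attained by a half-integral matching, whose support consists of disjoint edges and cycles. Since $M$ is odd, one of the cycles is odd. Each vertex uses a single price, so this cycle is entirely red or entirely black. On a black cycle the prices 0 and 2 would alternate, so the cycle is red. Declare the literals on it false. Each clause vertex has a neighbour outside this cycle, and hence contains a true literal.

All coordinates in the resulting instance of (P) are polynomially bounded integers, and so is its optimal value. We conclude:

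**Theorem 4.4** *When $d$ is part of the input, problem (P) is strongly $\mathcal{NP}$-hard even in the unbounded case with unit weights and unit costs. This case has no fully polynomial approximation scheme unless $\mathcal P=\mathcal{NP}$.*

## 5 The inverse 1-median problem with unequal weights

Consider a digraph with positive arc capacities $w_e$, nonnegative integer arc charges $\kappa_e$, and integer node supplies $b_v$. The *fixed-charge flow problem* asks for a flow within the capacities, with net outflow $b_v$ at each node $v$, that minimizes the total charge of the arcs it uses.

This problem is a list instance with one coordinate for each node. For every arc $e=(u,v)$ take two items of weight $w_e$. The first has the list $\{e_u,e_v\}$ with prices $0$ and $\kappa_e$. The second has the list $\{-e_u\}$ with price 0. If the first item puts the fraction $\phi_e/w_e$ on $e_v$, the pair contributes $\phi_e(e_v-e_u)$ to the weighted sum. For each node $v$, add items with list $\{e_v\}$ or $\{-e_v\}$ and price 0 whose total contribution is $b_ve_v$. The admissible assignments then correspond to the feasible flows $\phi$, with equal costs.

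### 5.1 Two weights

Fix two different positive rational weights. After scaling they are coprime integers $p<q$, so $q\ge2$. Every integer $b_v$ is a signed sum of $O(|b_v|)$ copies of $p$ and $q$. Thus these two weights can represent any fixed-charge flow problem with all capacities equal to $q$ and polynomially bounded supplies.

Minimum vertex cover in cubic graphs is APX-hard [1]. Given such a graph, colour its edges properly with four colours, which is possible in polynomial time [11]. Merging the colours in pairs partitions the edges into $E_1$ and $E_2$ so that each vertex meets at most two edges of each class.

Take a node $s$, a node for each edge $f$, and two nodes $v',v''$ for each vertex $v$. The arcs $(v',v'')$ have charge 1. The following arcs have charge 0:

$$(s,v'),\qquad(v'',s),\qquad(f,v')\ \text{ for }v\in f\in E_1,\qquad(v'',f)\ \text{ for }v\in f\in E_2 .$$

All capacities are $q$. The supplies are $1$ on $E_1$, $-1$ on $E_2$, $|E_2|-|E_1|$ at $s$, and zero elsewhere.

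The arc $(v',v'')$ is the only arc leaving $v'$ and the only arc entering $v''$. So for every feasible flow, the vertices whose arcs are used form a vertex cover.

Conversely, given a vertex cover, allot each edge to one of its ends in the cover, and send one unit along the corresponding arc. Suppose $v$ receives $k_1$ edges of $E_1$ and $k_2$ edges of $E_2$. Send $k=\max\{k_1,k_2\}\le2$ units along $(v',v'')$, $k-k_1$ units along $(s,v')$, and $k-k_2$ units along $(v'',s)$. This flow is feasible, and its charge is at most the size of the cover.

Together with Lemma 4.3 and Theorem 4.2, this gives:

**Theorem 5.1** *Let $\Omega$ be a fixed nonempty set of positive rationals, and consider (P) with all weights in $\Omega$ and $d$ part of the input. If $|\Omega|=1$, the problem has a PTAS. If $|\Omega|\ge2$, it is APX-hard, even in the unbounded case with unit costs.*

### 5.2 Arbitrary weights in the unbounded case

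Chakrabarty, Chekuri, Khanna and Korula [5, Theorem 1.4] considered directed single-pair capacitated network design, which is the fixed-charge flow problem with one source and one sink. They proved that on $n$ nodes it cannot be approximated within $2^{\log^{1-\delta}n}$ for any $0<\delta<1$, unless $\mathcal{NP}\subseteq\mathrm{DTIME}(n^{\operatorname{polylog}n})$. Our translation needs two points per arc and four further points. A polynomial change of $n$ can be absorbed in $\delta$, so the bound carries over to (P).

Large weights are needed for such a bound. Suppose the weights are integers not exceeding $\omega$, and let $\gamma_i(a)=c_i\rho_i(a)$. Minimize $\sum_{i,a}\gamma_i(a)x_{ia}$ over the balanced assignments. The minimum $L$ is at most the optimum of (P). By Lemma 2.4, applied to $z_{ia}=w_ix_{ia}$, the positive entries of an optimal vertex $x$ are at least $1/(2\omega)$. For every nonempty set $A$, consistent or not, we have $\rho_i(A)\le\sum_{a\in A}\rho_i(a)$. In the unbounded case this gives $F(x)\le2\omega L$. Hence we get:

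**Theorem 5.2** *Let $d$ be part of the input. The unbounded problem (P) with integer weights at most $\omega$ can be approximated within the factor $2\omega$ in polynomial time. With arbitrary weights, even for unit costs, it cannot be approximated in polynomial time within $2^{\log^{1-\delta}n}$ for any $0<\delta<1$, unless $\mathcal{NP}\subseteq\mathrm{DTIME}(n^{\operatorname{polylog}n})$.*

## 6 Conclusions

When the dimension is part of the input, the approximability of the Chebyshev inverse 1-median problem with variable coordinates is governed by the weights. With one weight it is strongly $\mathcal{NP}$-hard and has a PTAS. With a fixed finite set of at least two weights it is APX-hard, and its unbounded version has a constant-factor approximation. With arbitrary weights it is at least as hard to approximate as directed single-pair capacitated network design.

The exponent in the running time of our scheme grows very quickly with $1/\varepsilon$, so the scheme is not a practical method. It remains open whether equal weights admit a scheme whose exponent does not depend on $\varepsilon$.
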